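# THE PRICE OF STRONG CONVERGENCE FOR FIXED POINTS AND EQUILIBRIUM PROBLEMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Viscosity methods converge strongly where the Mann iteration converges only weakly, but they can be much slower. We prove that some such loss is unavoidable. Consider methods that access a problem in $\ell^2$ by evaluating the resolvent of an equilibrium bifunction and a firmly nonexpansive mapping, and fix positive null sequences $\{\sigma_n\}$ and $\{\rho_n\}$. For every deterministic method that always converges strongly, there is a problem on which the Mann iteration has error at most $\sigma_n$ for all large $n$. On the same problem, the method stays at distance at least $\rho_n$ from the solution set for all large $n$, and its residual is at least $\rho_n/n$ infinitely often. For randomized methods, the guaranteed probabilities of converging strongly and of achieving the rate $\rho_n$ on such problems add up to at most one. The loss requires multiple solutions: when the solution is unique, a strongly convergent method can retain any one prescribed rate of the Mann iteration.

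**Keywords.** Equilibrium problem; Fixed point; Lower bound; Mann iteration; Viscosity method.

## 1. Introduction

Let $S$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $\mathscr B:S\times S\to\mathbb R$. The equilibrium problem of Blum and Oettli [6] asks for
$$\bar x\in S\quad\text{with}\quad \mathscr B(\bar x,y)\ge0,\quad\forall y\in S.$$
We write $Sol(\mathscr B,S)$ for its solution set. Under the standard monotonicity, convexity and continuity conditions, the inequality
$$r\mathscr B(y,y')+\langle y'-y,y-x\rangle\ge0,\quad\forall y'\in S,$$
has a unique solution $y=Res_rx\in S$ for each $x\in H$ and $r>0$; see [7]. For example, if $S=H$ and $\mathscr B(x,y)=f(y)-f(x)$ with $f$ convex and continuous, then $Sol(\mathscr B,S)=\arg\min f$ and $Res_r$ is the proximal mapping of $rf$.

A mapping is nonexpansive if it is $1$-Lipschitz. It is $\alpha$-averaged, where $0<\alpha<1$, if it equals $(1-\alpha)I+\alpha V$ with $V$ nonexpansive. It is firmly nonexpansive if it is $\frac12$-averaged. Resolvents are firmly nonexpansive.

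Given a second firmly nonexpansive mapping $\mathscr N$, we seek a point of $\Omega=Fix(\mathscr N)\cap Sol(\mathscr B,S)$. The simplest scheme is
$$y_n=Res_1x_n,\qquad x_{n+1}=\mathscr Ny_n. \tag{1.1}$$
Since $\mathscr NRes_1$ is averaged, this is a Mann iteration [18]. It converges weakly when $\Omega\neq\emptyset$, but such iterations need not converge strongly [8, 10, 14]. Taking Cesàro means does not repair this [5].

Halpern [11] obtained strong convergence by adding an anchor, and Moudafi [20] replaced the anchor by a contraction. Takahashi and Takahashi [23] carried the idea over to equilibrium problems. Li and Yang [16] studied
$$y_n=Res_{r_n}x_n,\qquad x_{n+1}=\alpha_n\mathscr Ny_n+\beta_n\mathscr Cy_n+\gamma_nx_n,$$
where $\mathscr C$ is a Meir–Keeler contraction, $\beta_n\to0$ and $\sum\beta_n=\infty$. They also pointed out the weakness of anchored schemes: one would like the anchor weights to vanish quickly, but their sum has to diverge.

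Several authors have addressed this weakness.

- He, Xu, Dong and Mei [12] choose the weights adaptively. Their iteration always converges strongly, even though the weights may be summable.
- Tran-Dinh, Anh and Tien [24] give parameter-free Halpern methods that converge linearly for contractions.
- Barros, Guigues, Behling and Santos [1] prove rates under Hölder error bounds.

Strong convergence can also be enforced by outer approximations [2]. These results lead to the following question.

*Is there a method that always converges strongly and that is fast whenever the Mann iteration is fast?*

In this paper, we answer the question negatively in $\ell^2$, for all methods based on evaluations of $Res_r$ and $\mathscr N$. Their memory, query points and parameters $r$ are unrestricted. For every deterministic method that always converges strongly, Theorem 3.1 produces a problem on which (1.1) is eventually as fast as we please, while the method is as slow as we please. Its residual is then essentially no better than the worst-case order $1/n$ of the Halpern iteration.

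The theorem also covers randomized methods. In the sense of Corollary 3.1, none does better than tossing a coin to choose between the Mann and Halpern iterations. Corollary 3.2 treats a single nonexpansive mapping, and there the Mann iteration is fast from every point of a prescribed bounded set. Corollary 3.3 treats smooth convex minimization. Theorem 3.2 shows that the obstruction comes from nonuniqueness of the solution.

The lower bounds known to us [15, 21, 22], and the examples of arbitrarily slow convergence [4], concern problems on which the plain iteration is slow too. Here the problem is easy for (1.1), and a method fails on it only because it has to converge on other problems.

Several ingredients of the proof are borrowed. The slow rotation in Lemma 2.8 is the mechanism of Hundal's example [14, 19]. Building a problem in response to the queries goes back to Nemirovsky and Yudin [21], and hiding directions from randomized methods appears in [26]. The chains below are a nonlinear version of the shift-type examples used for residual bounds [22]. The final diagonal argument is in the spirit of Gold [9].

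## 2. Tools

We begin with three known results.

**Lemma 2.1.** [3, Chapters 4 and 5] *A composition of $m$ firmly nonexpansive mappings is $\frac m{m+1}$-averaged. If the mappings have a common fixed point, the fixed points of the composition are exactly their common fixed points, and its iterates converge weakly to one of them.*

**Lemma 2.2.** [13] *Let $f=\max\{0,h_1,\dots,h_m\}$, where the $h_i$ are affine functions on $\mathbb R^d$, and suppose that $C=\{f=0\}$ is nonempty. Then there is $K>0$ with $\operatorname{dist}(x,C)\le Kf(x)$ for all $x$.*

**Lemma 2.3.** [17, 25] *Let $T:H\to H$ be nonexpansive with $Fix(T)\ne\emptyset$, and let*
$$b_{n+1}=\tfrac1{n+2}b_0+\tfrac{n+1}{n+2}Tb_n.$$
*Then $\{b_n\}$ converges strongly to a fixed point, and $\|b_n-Tb_n\|\le2\operatorname{dist}(b_0,Fix(T))/(n+1)$.*

From now until Theorem 3.2, $H=\ell^2$, with unit vectors $e_j$ and coordinates $x(j)$. A *problem* is a pair $(f,\mathscr N)$ in which $f:H\to\mathbb R$ is convex and $1$-Lipschitz, $\mathscr N:H\to H$ is firmly nonexpansive, and $\Omega=\arg\min f\cap Fix(\mathscr N)$ is nonempty. Its bifunction is $\mathscr B(x,y)=f(y)-f(x)$. Its *Mann orbit* is the sequence (1.1) with $x_0=e_1$. We put
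$$T=\mathscr NRes_1,\qquad \mu(v)=\sup_n\langle x_n,v\rangle\quad(v\in H).$$

Our problems are assembled from cuts and links. A *cut* is an affine function $h$ that involves finitely many coordinates and whose *size* $|h|=|h(0)|+\|\nabla h\|$ is at most $1$. Thus $h(x)\le|h|(1+\|x\|)$. A countable family of cuts defines
$$f=\max\{0,\sup h\}.$$
In every problem that we construct, $\min f=0$.

The *link* $\mathscr R(i,j,\tau)$ is the nonexpansive mapping $2Proj-I$, where $Proj$ is the projection onto the *slab* $\{x:|x(i)-x(j)|\le\tau\}$. A *chain* on distinct coordinates $j_1,\dots,j_\ell$ is the composition
$$\mathscr R(j_1,j_2,\tau)\,\mathscr R(j_2,j_3,\tau)\cdots\mathscr R(j_{\ell-1},j_\ell,\tau).$$
Given chains on disjoint sets of coordinates, let $U$ act as each chain on its own coordinates and as the identity elsewhere. Then $U$ is nonexpansive and $U0=0$, and we put $\mathscr N=(I+U)/2$.

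When a chain is prolonged, the new link acts first. Hence adding a link does not change $\mathscr Nx$ if $x$ lies in its slab.

**Lemma 2.4.** *Let $g$ arise from $f$ by adding cuts of size at most $\kappa$. Let $y$ and $y'$ be the values at $q$ of the resolvents of $f$ and $g$ with parameter $r$. Then*
$$\|y-y'\|^2\le r\,(g(y)-f(y))\le r\max\{0,\kappa(1+\|y\|)-f(y)\}.$$

*Proof.* The functions $rf+\frac12\|\cdot-q\|^2$ and $rg+\frac12\|\cdot-q\|^2$ are $1$-strongly convex, with minimizers $y$ and $y'$. Adding their two growth inequalities gives
$$\|y-y'\|^2\le r(g-f)(y)-r(g-f)(y').$$
Since $g\ge f$, the first estimate follows. The second follows from the definition of size. □

**Lemma 2.5.** *Consider a problem defined by cuts and links.*

(i) *If $x^*\in\Omega$, $x\in H$ and $y=Res_1x$, then $f(y)\le\langle x-y,y-x^*\rangle$ and*
$$\|\mathscr Ny-x^*\|^2\le\|y-x^*\|^2\le\|x-x^*\|^2-\|x-y\|^2-2f(y).$$

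(ii) *If $\Omega$ contains a half-line with direction $v$, then $\langle x_n,v\rangle\le\langle y_n,v\rangle\le\langle x_{n+1},v\rangle$ for all $n$.*

(iii) *Given $v\in H$ and $\theta>0$, adding cuts of sufficiently small size lowers $\mu(v)$ by at most $\theta$.*

*Proof.* Part (i) follows from $x-y\in\partial f(y)$ and $f(x^*)=0$. For (ii), let $x^*$ tend to infinity along the half-line in (i).

For (iii), let $\{x_n'\}$ be the orbit after adding cuts of size at most $\kappa$. By Lemma 2.4 and nonexpansiveness,
$$\|x_{n+1}'-x_{n+1}\|\le\|x_n'-x_n\|+\sqrt{\kappa(1+\|y_n\|)}.$$
Thus $x_n'\to x_n$ as $\kappa\to0$, for each fixed $n$. □

**Lemma 2.6.** *If $\mathscr N$ contains a chain on $j_1,\dots,j_\ell$ with parameter $\tau$, then, for all $y\in H$,*
$$2\sum_{l=2}^\ell(y-\mathscr Ny)(j_l)\le y(j_\ell)-y(j_1)+(\ell-1)\tau .$$

*Proof.* A link sends its two coordinates $(s,t)$ to $(s,t)$ if $|s-t|\le\tau$, and otherwise to $(t+\tau,s-\tau)$ or $(t-\tau,s+\tau)$. In every case the sum is preserved, and the new first coordinate is at most $t+\tau$. Therefore the left side equals $(Uy)(j_1)-y(j_1)$, and $(Uy)(j_1)\le y(j_\ell)+(\ell-1)\tau$. □

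A coordinate is *fresh* if no cut or link added so far involves it. A problem with finitely many cuts and links is a *base* with *pivot* $u$ if the following holds. The coordinates that it involves form a set $J\cup\{u\}$ containing $1$, with $u\notin J$, and there is a vector $w$ supported in $J$ such that
$$\arg\min f=C:=\{x:x(j)=w(j)\ \forall j\in J,\ x(u)\ge0\}\subset Fix(\mathscr N),\qquad \mu(e_u)>\tfrac12 .$$
For example, the single cut $-x(1)$ with $\mathscr N=I$ is a base with pivot $1$.

An *extension* of a base results from finitely or countably many operations of three kinds. Each uses one fresh coordinate and redefines $w$ there.

- **(F)** Add the $m$-th *fine cut* $\lambda_m(\eta_m-x(i_m))$, where $\lambda_m>0$ and $\eta_m=\lambda_m/24$. Put $w(i_m)=\eta_m$.
- **(T)** Add a *trap* $\lambda\big(c(\frac12-x(u))-x(j)\big)$, where $\lambda,c>0$. Put $w(j)=c/2$.
- **(L)** Start a chain at the coordinate $j$ of one of these traps, or prolong such a chain, by a link to a fresh coordinate. Give $w$ the value $w(j)$ there.

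We require that each chain remains finite and that $w\in\ell^2$. Then
$$\text{every }x\in C\text{ that agrees with }w\text{ on the new coordinates solves the extension.} \tag{2.1}$$
In particular, $w$ is a solution.

The next lemma says that the Mann orbit never notices the traps.

**Lemma 2.7.** *For every base there is $\kappa>0$ such that each extension whose new cuts have size at most $\kappa$ has the following properties.*

(i) *$\mu(e_u)>\frac12$.*

(ii) *Suppose that there are infinitely many fine cuts, with $\lambda_{m+1}\le\lambda_m/2$ and $\lambda_m\le\min_{n\le2m}\sigma_n$ for a positive sequence $\{\sigma_n\}$. Then the Mann orbit converges strongly to a solution $\bar x$, and $\|x_n-\bar x\|\le\sigma_n$ for all large $n$.*

*Proof.* Let $(f_0,\mathscr N_0)$ be the base, with orbit $x_n^0,y_n^0$. By Lemma 2.5(ii), there is a least $N$ with $y_N^0(u)>\frac12$. For $n<N$ we have $f_0(y_n^0)>0$, since otherwise $y_n^0$ would be a solution and hence equal to $y_N^0$. Choose $\kappa>0$ with
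$$\kappa(1+\|y_n^0\|)\le f_0(y_n^0)\quad(n<N),\qquad \kappa(1+\|y_N^0\|)<\big(y_N^0(u)-\tfrac12\big)^2.$$

Let $g$ arise from $f_0$ by adding only the fine cuts. The problem $(g,\mathscr N_0)$ has the solution set
$$C'=\{x\in C:x(i_m)\ge\eta_m\ \forall m\}.$$
Let $x_n,y_n$ be its orbit. Lemma 2.4 gives $y_n=y_n^0$ for $n<N$, and $y_N(u)>\frac12$. The set $C'$ contains half-lines with directions $e_u$ and $e_{i_m}$. By Lemma 2.5(ii),
$$y_n(u)>\tfrac12\quad(n\ge N),\qquad y_n(i_m)\ge0\quad(\text{all }n,m). \tag{2.2}$$

The coordinates introduced by (T) and (L) vanish along this orbit, because $g$ and $\mathscr N_0$ do not involve them. Hence the new links fix every $y_n$. Every trap $h$ satisfies $h(y_n)\le g(y_n)$: for $n<N$ by the choice of $\kappa$, and for $n\ge N$ because $h(y_n)\le0$. By Lemma 2.4, $x_n,y_n$ is also the orbit of the whole extension. Since $x_{N+1}(u)\ge y_N(u)$, this proves (i).

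For (ii), put $d_n=\operatorname{dist}(x_n,C')$ and $d_n'=\operatorname{dist}(y_n,C')$. Lemma 2.5(i) gives
$$d_{n+1}\le d_n',\qquad g(y_n)\le d_nd_n',\qquad g(y_n)\to0 .$$
Take $K$ from Lemma 2.2 for $f_0$, and choose $m_0$ with $K\le1/\lambda_{m_0}$. For $m\ge m_0$, (2.2) yields
$$d_n'\le Kg(y_n)+\sum_{l\le m}\frac{g(y_n)}{\lambda_l}+\sum_{l>m}\eta_l\le\frac{3g(y_n)}{\lambda_m}+2\eta_{m+1}. \tag{2.3}$$
Consequently $d_{n_0}\le4\eta_{m_0}$ for some $n_0$.

If $d_n\le4\eta_m$ with $m\ge m_0$, then (2.3) gives $d_n'\le\frac12d_n'+2\eta_{m+1}$, so that $d_{n+1}\le4\eta_{m+1}$. By induction, $d_n\le4\eta_{m_0+n-n_0}$ for $n\ge n_0$.

Lemma 2.5(i) also gives $\|x_{n'}-x_n\|\le2d_n$ for $n'\ge n$. Thus the orbit converges strongly, and its limit $\bar x$ solves the extension by Lemma 2.1. For $n\ge2n_0$, the index $m=m_0+n-n_0$ is at least $n/2$. Hence $\|x_n-\bar x\|\le8\eta_m\le\lambda_m\le\sigma_n$. □

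**Lemma 2.8.** *Consider a finite extension as in Lemma 2.7, and let $\kappa'>0$. Adding finitely many cuts of size at most $\kappa'$ turns it into a base with a fresh pivot $u'$ and the same vector $w$.*

*Proof.* First add the cuts $\pm\lambda(x(j)-w(j))$ for all coordinates $j$ introduced by the extension, together with the cut $-\lambda x(u')$. By (2.1), the solution set now equals $\arg\min f$. It is described by $x(u)\ge0$, $x(u')\ge0$, and $x(j)=w(j)$ on all other coordinates involved. For small $\lambda>0$, Lemmas 2.7(i) and 2.5(iii) show that $\alpha:=\mu(e_u)>\frac12$.

Choose $M$ such that $\theta=\pi/(2M)$ satisfies $\alpha\cos^M\theta>\frac12$. Put
$$v_l=\cos(l\theta)e_u+\sin(l\theta)e_{u'},\qquad v_l^\perp=-\sin(l\theta)e_u+\cos(l\theta)e_{u'} .$$
For $l=1,\dots,M$, we add in turn a small positive multiple of $-\langle x,v_l^\perp\rangle$.

After $l$ such cuts, where $0\le l<M$, the solution set contains a half-line with direction $v_l$ and lies in $\{\langle\cdot,v_l^\perp\rangle\ge0\}$. By Lemmas 2.1 and 2.5(ii), the weak limit $\bar x$ of the orbit satisfies $\langle\bar x,v_l\rangle=\mu(v_l)$. Therefore
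$$\mu(v_{l+1})\ge\langle\bar x,v_{l+1}\rangle=\cos\theta\,\langle\bar x,v_l\rangle+\sin\theta\,\langle\bar x,v_l^\perp\rangle\ge\cos\theta\;\mu(v_l).$$
By Lemma 2.5(iii), the next cut can be chosen to lower $\mu(v_{l+1})$ by as little as we wish. We can thus arrange that $\mu(v_M)>\frac12$ at the end.

Finally, $v_M=e_{u'}$, and the last cut forces $x(u)=0=w(u)$. The resulting problem is the required base. □

## 3. Main Results

A *deterministic method* starts with an output $z_0\in H$. At step $t\ge1$, it chooses a query $(q_t,r_t)\in H\times(0,\infty)$, receives the answer
$$\big(Res_{r_t}q_t,\ f(Res_{r_t}q_t),\ \mathscr Nq_t\big),$$
and produces an output $z_t\in H$. Queries and outputs are arbitrary functions of the answers received so far.

A *randomized method* is a family of deterministic methods indexed by a probability space. We assume only that, on each fixed problem, the queries and outputs are random variables. The viscosity schemes of Section 1 are deterministic methods, with two queries per iteration.

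**Theorem 3.1.** *Let $\{\sigma_n\}$ and $\{\rho_n\}$ be positive sequences tending to zero, let $p\in(0,1]$, and let $\varepsilon>0$. Suppose that the outputs of a randomized method converge strongly with probability at least $p$ on every problem with a solution in the closed unit ball. Then there is such a problem with the following properties.*

(i) *The Mann orbit converges strongly to a solution $\bar x$, and $\|x_n-\bar x\|\le\sigma_n$ for all large $n$.*

(ii) *With probability at least $p-\varepsilon$, the outputs satisfy both*
$$\operatorname{dist}(z_n,\Omega)\ge\rho_n\quad\text{for all large }n \tag{3.1}$$
*and*
$$\|z_n-Tz_n\|\ge\rho_n/n\quad\text{for infinitely many }n. \tag{3.2}$$

*If the hypothesis is assumed only for problems with $\mathscr N=I$, then the conclusion without (3.2) holds for a problem with $\mathscr N=I$.*

For a deterministic method that always converges strongly, the choice $p=1$, $\varepsilon=\frac12$ shows that (3.1) and (3.2) hold outright.

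*Proof.* Put $\delta=\varepsilon/4$. We extend a base so that the method can be fast only by following the Mann orbit along the pivot. If it does so, we rotate the orbit to a new pivot and start again. A method that follows every time cannot converge strongly.

**Step 1. Freezing the answers.** We work in rounds $t=1,2,\dots$. Round $t$ produces a problem $\Pi_t$ with finitely many cuts and links, a number $\kappa_t\in(0,\kappa_{t-1}]$, and an event $E_t\subset E_{t-1}$ with $\mathbb P(E_{t-1}\setminus E_t)\le\delta2^{-t}$. They will satisfy:

> $(I_t)$ On $E_t$, the first $t$ answers do not change if we add to $\Pi_t$ any cuts of size at most $\kappa_t$ and any links whose slabs contain $q_1,\dots,q_t$.

Initially, $\Pi_0$ is the base given by the cut $-x(1)$, and $E_0$ is the whole probability space. The number $\kappa_0\le1$ is given by Lemma 2.7.

In round $t$, consider the random vectors $q_1,\dots,q_t,z_0,\dots,z_{t-1}$ of the run on $\Pi_{t-1}$. Their $j$-th coordinates tend to zero in probability as $j\to\infty$. Given $\tau>0$, we can therefore choose a fresh $j$ such that all these coordinates have modulus at most $\tau$, outside an event of arbitrarily small probability. We remove that event from $E_{t-1}$ and call $j$ a *$\tau$-quiet* coordinate. Each round removes finitely many events, of total probability at most $\delta2^{-t}$, and $E_t$ is what remains.

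A round begins by adding at most one trap or link, as prescribed in Step 2. All cuts added in the round have size at most $\kappa_{t-1}$, and on $E_t$ the slab of a new link contains $q_1,\dots,q_{t-1}$. By $(I_{t-1})$, the first $t-1$ answers, and hence $(q_t,r_t)$, are unaffected on $E_t$.

Next choose an integer $M$ such that $48r_t<M$ outside a small event, and remove that event. Add $M$ fine cuts, each on an $\eta_m/2$-quiet coordinate $i_m$. This defines $\Pi_t=(f,\mathscr N)$.

Let $y=Res_{r_t}q_t$ for $\Pi_t$. The vector $(q_t-y)/r_t\in\partial f(y)$ is a convex combination of $0$ and the gradients of the cuts. One of the $M$ new fine cuts has coefficient at most $1/M$, and no other cut involves its coordinate. For that cut, on the remaining event,
$$y(i_m)\le q_t(i_m)+\frac{r_t\lambda_m}{M}<\frac{\eta_m}2+\frac{\lambda_m}{48}=\eta_m .$$
Hence $f(y)>0$. Choose $\kappa_t\le\kappa_{t-1}$ so small that $f(y)\ge\kappa_t(1+\|y\|)$ outside one more small event, and remove that event too. Lemma 2.4 and $(I_{t-1})$ now give $(I_t)$.

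**Step 2. The $k$-th stage.** Suppose that the current problem is a base with pivot $u=u_k$, and that the current $\kappa_t$ does not exceed its constant from Lemma 2.7. We describe an infinite sequence of further rounds.

The fine cuts are numbered anew in each stage. Their weights are chosen so small that, besides the size restriction,
$$\lambda_{m+1}\le\lambda_m/2,\qquad \lambda_m\le2^{-k-m},\qquad \lambda_m\le\min_{n\le2m}\sigma_n .$$
Put $c_i=2^{-k-i}$. For $i=1,2,\dots$, perform the following two tasks in order. In all other rounds, add only fine cuts.

(a) Wait until a round $t_i$ such that $\rho_n\le c_{i+1}/16$ for all $n\ge t_i$. In that round, add a trap with $c=c_i$ and sufficiently small $\lambda$, on a $c_i/8$-quiet coordinate.

(b) Choose $\ell\ge2$ and put
$$a=\frac{c_i}{\sqrt\ell},\qquad \tau=\frac a{16\ell},\qquad n_i=t_i+\ell-1 .$$
Take $\ell$ so large that $2a\le\kappa_{t_i}$ and $\rho_{n_i}\le c_i^2/(16(k+3))$. In round $t_i+l$, for $l=1,\dots,\ell$, choose a $\tau/2$-quiet coordinate $j_l$. For $l=1$, add on it the trap with $\lambda=c=a$, whose size is at most $2a$. For $l\ge2$, add the link $\mathscr R(j_{l-1},j_l,\tau)$.

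The link added in round $t=t_i+l$ meets the requirement of Step 1, because both its coordinates have modulus at most $\tau/2$ in $q_1,\dots,q_{t-1}$.

The values assigned to $w$ in this stage have squared sum at most $\frac32\sum_{i\ge1}4^{-k-i}$. Summing over all stages shows that $\|w\|\le1$ throughout.

Let $\Pi^k$ be the extension formed by all these rounds, and let $E^k=\bigcap_tE_t$. Then $\mathbb P(E^k)\ge1-\delta$. The vector $w$ solves $\Pi^k$, and $\Pi^k$ satisfies (i) by Lemma 2.7. By $(I_t)$, on $E^k$ the runs on $\Pi^k$ and $\Pi_t$ agree through step $t$, for every $t$.

**Step 3. Lower bounds on $\Pi^k$.** Call an output $z_n$ *$k$-exceptional* if
$$z_n(u_k)>\tfrac14\quad\text{or}\quad\|z_n\|>k .$$
We claim that (3.1) and (3.2) hold on $E^k$ whenever only finitely many outputs of the run on $\Pi^k$ are $k$-exceptional.

Let $z_n$ be nonexceptional, with $t_i\le n<t_{i+1}$. Let $j$ be the coordinate of the trap added in round $t_{i+1}$, and put $c=c_{i+1}$. The affine function $c(\frac12-x(u))-x(j)$ is nonpositive on $\Omega$ and has gradient of norm at most $2$. Its value at $z_n$ is at least $c/4-c/8$. Hence
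$$\operatorname{dist}(z_n,\Omega)\ge c/16\ge\rho_n,$$
which proves (3.1).

Now let $z=z_{n_i}$ be nonexceptional, and use the notation of task (b). Put $y=Res_1z$ and $R=\|z-\mathscr Ny\|$. We show that
$$R\ge\frac{c_i^2}{16(k+3)\ell}. \tag{3.3}$$
Lemma 2.5(i) and $\|z-w\|\le k+1$ give
$$\|z-y\|^2+2f(y)\le\|z-w\|^2-\|\mathscr Ny-w\|^2\le2(k+1)R .$$
If $2(k+1)R>\frac1{64}$, then (3.3) holds because $c_i\le\frac14$. Otherwise $\|z-y\|\le\frac18$, so $y(u)\le\frac38$. The trap on $j_1$ then gives
$$a\Big(\frac a8-y(j_1)\Big)\le f(y)\le(k+1)R. \tag{3.4}$$

No cut of $\Pi^k$ involves $j_2,\dots,j_\ell$, so $y$ and $z$ agree on these coordinates. Also $|z(j_\ell)|\le\tau$, since $j_\ell$ was chosen quiet in round $n_i+1$. Lemma 2.6 and the Cauchy–Schwarz inequality yield
$$y(j_1)\le\ell\tau+2\sqrt\ell\,R=\frac a{16}+2\sqrt\ell\,R. \tag{3.5}$$
Combining (3.4) and (3.5), we obtain
$$\frac a{16}\le\Big(2\sqrt\ell+\frac{k+1}a\Big)R\le\frac{(k+3)\sqrt\ell}{c_i}\,R,$$
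which is (3.3). Since $n_i\ge\ell$, the choice of $\ell$ gives $R\ge\rho_{n_i}/n_i$. This proves the claim.

**Step 4. Some stage succeeds.** Let $A_k$ be the event that the run on $\Pi^k$ has infinitely many $k$-exceptional outputs. If $\mathbb P(A_k)\le1-p+3\delta$, then
$$\mathbb P(E^k\setminus A_k)\ge p-4\delta=p-\varepsilon,$$
and $\Pi^k$ is the required problem by Step 3.

Otherwise there is a round $t$ of stage $k$ such that, with probability greater than $1-p+3\delta$, some $z_n$ with $k\le n\le t$ is $k$-exceptional. Discard all rounds after $t$. Apply Lemma 2.8 with $\kappa'=\kappa_t$ to turn $\Pi_t$ into a base with a fresh pivot $u_{k+1}$. Then decrease $\kappa_t$ as Lemma 2.7 requires. Property $(I_t)$ is preserved, and we begin stage $k+1$.

Suppose that this happens for every $k$. Let $\Pi^\infty$ consist of all retained cuts and links. The limiting vector $w$ has norm at most $1$, satisfies every cut, and is constant on every chain. Thus $\Pi^\infty$ has a solution in the unit ball. The intersection $E^\infty$ of the retained events has probability at least $1-\delta$.

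On $E^k\cap E^\infty$, the runs on $\Pi^k$ and $\Pi^\infty$ agree through the round at which stage $k$ was stopped. Hence, for each $k$, the run on $\Pi^\infty$ has a $k$-exceptional output with probability at least $1-p+\delta$. By Fatou's lemma, with probability at least $1-p+\delta$ it has $k$-exceptional outputs for infinitely many $k$.

This is impossible for a strongly convergent sequence. Indeed, such a sequence is bounded and satisfies $\sup_n|z_n(j)|\to0$ as $j\to\infty$, while the pivots $u_k$ are distinct. The method therefore converges strongly on $\Pi^\infty$ with probability at most $p-\delta$, contrary to the hypothesis.

For the last assertion of the theorem, omit task (b). No links are then added, and all the problems have $\mathscr N=I$. □

By Lemma 2.3, the Halpern iteration converges strongly and has residual $O(1/n)$ on every problem. Thus the power of $n$ in (3.2) is sharp. The next result shows that the probability in Theorem 3.1 is sharp too.

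**Corollary 3.1.** *Let $\{\sigma_n\}$ and $\{\rho_n\}$ be positive null sequences, and consider problems with a solution in the closed unit ball. For a randomized method, let $p$ be the infimum, over all these problems, of the probability of strong convergence. Let $p'$ be the infimum, over those satisfying Theorem 3.1(i), of the probability that $\operatorname{dist}(z_n,\Omega)<\rho_n$ infinitely often. Then*
$$p+p'\le1 .$$
*If $\sigma_{\lfloor n/2\rfloor}<\rho_n$ for all large $n$, then every pair $(p,1-p)$ with $0\le p\le1$ is attained.*

*Proof.* The inequality is trivial if $p=0$. Otherwise Theorem 3.1 gives $p'\le1-p+\varepsilon$ for every $\varepsilon>0$. For attainment, run the Halpern iteration for $T$ with probability $p$, and the Mann orbit with probability $1-p$. □

For a single nonexpansive mapping, the speed of the Mann iteration can be made independent of the starting point within any given bounded set.

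**Corollary 3.2.** *Let $D\subset H$ be bounded, and let $\{\sigma_n\}$ and $\{\rho_n\}$ be positive null sequences. Consider a deterministic method that evaluates a nonexpansive mapping $V:H\to H$ once per step, and whose outputs $z_n$ converge strongly whenever $Fix(V)\ne\emptyset$. Then there are a nonexpansive $V$, a point $\bar x\in Fix(V)$ and an index $n_0$ such that:*

(i) *for every $x_0\in D$, the Mann iteration $x_{n+1}=\frac14x_n+\frac34Vx_n$ satisfies $\|x_n-\bar x\|\le\sigma_n$ for $n\ge n_0$;*

(ii) *$\operatorname{dist}(z_n,Fix(V))\ge\rho_n$ for all large $n$, and $\|z_n-Vz_n\|\ge\rho_n/n$ infinitely often.*

*Proof.* Identify $H$ with $\ell^2\oplus\mathbb R$, and let
$$Q=\{(x,s):\|x-e_1\|\le4(1-s)\}.$$
The projection $Proj_Q$ maps the cone $\{(x,s):s-1\ge4\|x-e_1\|\}$ to the vertex $(e_1,1)$. This cone has interior points, so after a translation we may assume that it contains $D$.

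Given a problem with a solution $w$ in the unit ball, put
$$\widetilde T=(T\oplus0)\,Proj_Q,\qquad V=\tfrac13(4\widetilde T-I).$$
The ball of radius $\frac14$ about $\tilde w=(w,0)$ lies in $Q$. By Lemma 2.1, $V$ is nonexpansive and $Fix(V)=(\Omega\times\{0\})\cap Q\ne\emptyset$.

The Mann orbit of the problem stays within distance $2\|e_1-w\|\le4$ of $e_1$, so its copy in $\ell^2\times\{0\}$ lies in $Q$. Hence, from the first iterate on, every $\widetilde T$-orbit starting in $D$ coincides with this copy.

One evaluation of $V$ takes two queries. We simulate the given method and output the $\ell^2$-component $\zeta_n$ of $z_n$ at steps $2n$ and $2n+1$. Apply Theorem 3.1 to this method, with the slow sequence $\rho'_{2n}=\rho'_{2n+1}=\sqrt{\rho_n}$. This gives (i). It also gives the first part of (ii), since $\operatorname{dist}(z_n,Fix(V))\ge\operatorname{dist}(\zeta_n,\Omega)$.

For the residual, let $z=z_n$. The ball about $\tilde w$ gives
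$$\tfrac12\|z-Proj_Qz\|\le\|z-\tilde w\|^2-\|Proj_Qz-\tilde w\|^2\le2\|z-\tilde w\|\,\|z-\widetilde Tz\| .$$
Consequently,
$$\|\zeta_n-T\zeta_n\|\le\|z-\widetilde Tz\|+\|z-Proj_Qz\|\le(1+4\|z_n-\tilde w\|)\,\|z_n-Vz_n\| .$$
The sequence $\{z_n\}$ is bounded, and the left side is at least $\sqrt{\rho_n}/(2n+1)$ infinitely often. Since $\rho_n\to0$, the second part of (ii) follows. □

**Corollary 3.3.** *Let $\{\sigma_n\}$ and $\{\rho_n\}$ be positive null sequences. Consider a deterministic method that uses one function value and gradient per step. Suppose that it converges strongly for every convex function on $\ell^2$ that has a $1$-Lipschitz gradient and attains its minimum. Then there is such a function $\phi$ with the following two properties for all large $n$:*

(i) *the $n$-th iterate of gradient descent with unit step, started at $e_1$, lies within $\sigma_n$ of a fixed minimizer;*

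(ii) *the $n$-th output of the method is at distance at least $\rho_n$ from $\arg\min\phi$.*

*Proof.* Apply the last assertion of Theorem 3.1 through the Moreau envelope
$$\phi(x)=f(Res_1x)+\tfrac12\|x-Res_1x\|^2.$$
We have $\nabla\phi=I-Res_1$ and $\arg\min\phi=\arg\min f$. One query supplies $\phi(x)$ and $\nabla\phi(x)$, and gradient descent is the Mann orbit. □

Finally, we show that the loss disappears when the solution is unique. The following result holds in any real Hilbert space, and it applies in particular to $T=\mathscr NRes_1$.

**Theorem 3.2.** *Let $T:H\to H$ be nonexpansive with $Fix(T)\neq\emptyset$, and let $\{\sigma_n\}$ be a positive nonincreasing null sequence. Let $x_n=T^nx_0$, let $\{b_n\}$ be the Halpern sequence of Lemma 2.3, and put*
$$L_n=1+\max_{0\le i\le j\le n}\frac{\|x_i-x_j\|}{\sigma_i}.$$
*Let $z_n$ be the projection of $x_n$ onto the closed ball with center $b_n$ and radius $1/L_n$. Then $\{z_n\}$ converges strongly to a fixed point of $T$. If $Fix(T)=\{\bar x\}$ and $\|x_n-\bar x\|=O(\sigma_n)$, then $z_n=x_n$ for all large $n$.*

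*Proof.* Let $\bar b\in Fix(T)$ be the limit of $\{b_n\}$. If $L_n\to\infty$, then $z_n\to\bar b$.

Otherwise $L_n$ increases to a finite limit $L$. Then $\{x_n\}$ is a Cauchy sequence, and its limit $\bar x$ is a fixed point. Hence $z_n$ converges to the projection of $\bar x$ onto the ball with center $\bar b$ and radius $1/L$. This point lies on the segment from $\bar b$ to $\bar x$, which is contained in the convex set $Fix(T)$.

Under the additional assumptions, $\{L_n\}$ is bounded and $\bar b=\bar x$. Thus $\|x_n-b_n\|<1/L_n$ for all large $n$, and then $z_n=x_n$. □

**Remark 3.1.** The index from which Theorem 3.1(i) holds depends on the problem, and it must. If it were a known number $n_0$, a method could follow the Mann orbit and switch to the Halpern iteration on first observing $\|x_i-x_j\|>\sigma_i+\sigma_j$ with $i,j\ge n_0$.

Our results also do not cover problems on which the Mann iteration is required to be fast from every point of $H$. We do not know whether the loss persists in that case.
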